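# The Price of Equal Treatment in Ranking Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear attribution methods have been proposed because the Shapley value can rank players poorly under the inclusion AUC metric. These methods keep the axiom of equal treatment. We ask how well any method that keeps this axiom can rank, and answer the question for monotone submodular utility functions. Suppose there are $n$ players, utilities are normalized to $[0,1]$, and the best ranking leaves an area of at most $d$ above its inclusion curve. With ties broken at random, the smallest area that can be guaranteed under equal treatment is

$$\sqrt{\tfrac12\,n(d-1)\ln(n/d)}+O(\sqrt{nd}).$$

The optimal approximation ratio for this area is therefore $\sqrt{n\ln n/8}+O(\sqrt n)$. Semi-values, the egalitarian least core and the $p$-norm methods all have ratio $\Theta(n)$. The lower bound uses equal treatment alone. The upper bound is attained by a new method that also satisfies consistency, monotonicity, translation invariance and efficiency. Its analysis rests on a variance inequality for submodular functions.

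## 1 Introduction

The value of Shapley (1953) divides the utility of a cooperative game among its players. In data and feature attribution it is often used only to rank them, and the ranking is scored by the area under its inclusion curve (Petsiuk et al., 2018). The Shapley ranking need not maximize this area (Hama et al., 2023), and it can mislead data selection (Wang et al., 2024). Li et al. (2026a) trace such failures to linearity. They drop linearity and efficiency, and obtain $p$-norm methods that satisfy the other axioms and perform well empirically. Li et al. (2026b) give another nonlinear family. This leaves a basic question: *once linearity is gone, how good a ranking do the remaining axioms allow?*

We study this question for monotone submodular utilities, the standard model of redundancy among players. Without axioms, the task is min-sum submodular cover, for which the greedy algorithm is a $4$-approximation (Feige et al., 2004; Streeter and Golovin, 2008). For semi-values, Chi et al. (2026) prove a $(1-c)^2$ guarantee on the inclusion curve under curvature $c$, which is vacuous when players have exact duplicates.

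Closest to our work, Bai and Zhi (2026) compute the exact loss of symmetric scores, with random tie-breaking, when the players form equally large and equally valuable classes of duplicates. In our metric that loss is a factor below $2$. They note that their bound does not extend to unequal classes. We show that unequal classes give the worst case over all monotone submodular games, and that the factor is then of order $\sqrt{n\ln n}$. Our question is similar in spirit to the symmetry gap of Vondrák (2013), with rankings in place of fractional solutions.

**Our contributions.** We first show that semi-values, the egalitarian least core and the $p$-norm methods can be as bad as the worst ranking, up to a constant factor (Proposition 3.1). We then determine what is possible.

- We prove a lower bound for every method satisfying equal treatment (Theorem 4.1).
- We introduce a class of methods that satisfy every axiom listed by Li et al. (2026a) except linearity (Theorem 4.2).
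- We prove that one of them matches the lower bound, including its leading constant (Theorem 4.3 and Corollary 4.4). A greedy variant loses about a factor of $2$ and can be approximated in polynomial time (Proposition 4.8).

## 2 Background

### 2.1 Notation

A game is a function $U\colon2^{[n]}\to\mathbb R$, and an attribution method $\phi$ maps it to a vector in $\mathbb R^n$. We write $x(S)=\sum_{i\in S}x_i$, and $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted entries of $x$. The indicator function is $[\![\cdot]\!]$.

For a ranking $\pi$, let $S_k(\pi)=\{\pi(1),\dots,\pi(k)\}$. Its *marginal vector* $X^\pi$ is given by $X^\pi_{\pi(k)}=U(S_k(\pi))-U(S_{k-1}(\pi))$. Put

$$m_i=\min_\pi X_i^\pi,\qquad M_i=\max_\pi X_i^\pi .$$

A game is *monotone* if all marginal contributions $U(S\cup\{i\})-U(S)$, $i\notin S$, are nonnegative. It is *submodular* if they are nonincreasing in $S$. Let $\mathcal S_n$ be the set of monotone submodular games with $U(\emptyset)=0$ and $U([n])=1$. For $U\in\mathcal S_n$, adding the members of $S$ in the order $\pi$ gives the standard facts

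$$X^\pi\ge0,\qquad X^\pi([n])=1,\qquad X^\pi(S)\le U(S)\ \text{ for all }S. \tag{1}$$

### 2.2 Axioms and Existing Methods

Besides linearity, Li et al. (2026a) consider the following axioms.

- **Equal treatment:** if $U(S\cup\{i\})=U(S\cup\{j\})$ for all $S\subseteq[n]\setminus\{i,j\}$, then $\phi_i(U)=\phi_j(U)$.
- **Consistency:** a newly added player whose marginal contribution is always $c$ receives $c$, and the other scores do not change.
- **Monotonicity:** $m_i\ge0$ implies $\phi_i(U)\ge0$, and $M_i\le0$ implies $\phi_i(U)\le0$.
- **Efficiency:** the scores sum to $U([n])-U(\emptyset)$.
- **Translation invariance:** adding a constant to $U$ does not change the scores.

Let $R_t$ contain each player independently with probability $t$. The *semi-value* of a probability measure $\mu$ on $[0,1]$ gives player $i$ the score $\int\mathbb E[U(R_t\cup\{i\})-U(R_t\setminus\{i\})]\,d\mu(t)$ (Dubey et al., 1981).

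The *egalitarian least core* $\phi^{\mathrm{ELC}}$ minimizes $\max_{S\subsetneq[n]}[U(S)-U(\emptyset)-x(S)]$ over efficient $x$ (Yan and Procaccia, 2021). For $p\in(1,\infty]$, the *$p$-norm method* $\phi^p$ minimizes the $\ell_p$ norm of $(U(S)-b-x(S))_S$ over $(x,b)$. Both return the optimal $x$ of least Euclidean norm, and both satisfy equal treatment (Li et al., 2026a).

### 2.3 The Deficit of a Ranking

The inclusion AUC is $\mathrm{AUC}(\pi;U)=\sum_{k=1}^nU(S_k(\pi))$. For a monotone game with $U(\emptyset)=0$ and $U([n])=1$, maximizing it amounts to minimizing the area above the curve, which we call the *deficit*:

$$D(\pi;U)=n+1-\mathrm{AUC}(\pi;U)=\sum_{k=0}^{n-1}\big[1-U(S_k(\pi))\big]=\sum_{k=1}^nk\,X^\pi_{\pi(k)} .$$

It lies in $[1,n]$. Let $D^*(U)=\min_\pi D(\pi;U)$.

For a score vector $x$, let $D(x;U)$ be the expected deficit when players are sorted by decreasing score and **ties are broken uniformly at random**. Under this convention, the ranking uses no information beyond the scores.

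## 3 Motivations

A *duplicate game* consists of disjoint nonempty classes $C_j$ with weights $w_j\ge0$ summing to $1$, and

$$U(S)=\sum_jw_j\,[\![S\cap C_j\ne\emptyset]\!].$$

This is the latent-mode model of Bai and Zhi (2026). Such a game lies in $\mathcal S_n$, and equal treatment forces scores to be constant on each class. The deficit of a ranking is $\sum_jw_jf_j$, where $f_j$ is the first position occupied by $C_j$.

Two classes are enough to defeat the methods of Section 2.2.

**Proposition 3.1.** *Let $n\ge8$ be even, and let $\phi$ be a semi-value, $\phi^{\mathrm{ELC}}$, or $\phi^p$ with $p\in(1,\infty]$. Some $U\in\mathcal S_n$ has $D^*(U)\le4/3$ and $D(\phi(U);U)\ge n/6$.*

If two large classes receive different scores, one is exhausted before the other is touched. If they tie, both are reached almost immediately. A good method must therefore tie players who are *not* interchangeable.

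Ties are useful only under some assumption such as submodularity.

**Proposition 3.2.** *For $k\ge2$ and $n=k^{k+1}$, there is a monotone $\{0,1\}$-valued game with $D^*(U)=n/k$ on which every method satisfying equal treatment has deficit at least $(1-1/k)n$.*

Proofs not given in the main text are in Appendix A.

## 4 Main Results

For real $d\in[1,n]$, write

$$\Psi(n,d)=\sqrt{\tfrac12\,n(d-1)\ln(n/d)} .$$

### 4.1 How Costly Is Equal Treatment

**Theorem 4.1.** *For every $n$ and $d\in[1,n]$, there is a duplicate game $U$ with $D^*(U)\le d$ such that every method satisfying equal treatment has*

$$D(\phi(U);U)\ge\Psi(n,d)-3\sqrt{nd}.$$

The game has one class holding almost all the players and almost all the weight. Consider a further class of size $s$ and weight $w$. Ranking it above the large class costs about $s$, and not doing so costs at least about $nw/s$. The construction balances these two costs at many scales simultaneously, which produces the logarithm.

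### 4.2 Nonlinear Attribution by Leveling

This trade-off suggests that a class should go first when $w/s^2$ exceeds about $1/n$, and should otherwise be tied with the rest. The Shapley value assigns its members $w/s$. The quantity $w/s^2$ appears if one averages the *square roots* of marginal contributions and then squares.

A *ranking law* $\mathcal P$ assigns to each game a distribution over rankings. Averaging $X^\pi$ under a fixed distribution gives a random-order value (Weber, 1988). We instead set

$$\gamma_i=m_i+\Big(\mathbb E_{\pi\sim\mathcal P(U)}\sqrt{X_i^\pi-m_i}\Big)^2,\qquad \phi_i^{\mathcal P}(U)=\max\{\gamma_i,\min\{\lambda,M_i\}\}, \tag{2}$$

where the level $\lambda$ is chosen to make the scores efficient.

By Jensen's inequality, $m_i\le\gamma_i\le\mathbb EX_i^\pi\le M_i$. Hence $\gamma([n])\le U([n])-U(\emptyset)\le M([n])$, so a suitable $\lambda$ exists. The score vector is unique because every coordinate is nondecreasing in $\lambda$. It is the efficient vector of least norm between $\gamma$ and $M$. The upper bounds $M_i$ go back to Milnor (1952), and the least-norm selection follows the egalitarian least core.

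For example, take two classes of size $n/2\ge4$ with weights $2/3$ and $1/3$, and a law that commutes with relabeling. Then $\gamma_i=4w_j/n^2$ on $C_j$, every player receives $\lambda=1/n$, and the deficit is below $2$.

To choose the law, define for $v\ge0$

$$Q(v)=\sum_{i<j}\min\{v_i,v_j\}=\sum_k(k-1)v_{(k)} .$$

Let $q(\pi)=Q(X^\pi-m)$, $q_{\min}=\min_\pi q(\pi)$, and $\kappa=U([n])-U(\emptyset)-m([n])\ge0$. We use two laws.

- **The near-optimal law $\mathcal P_\eta$**, for $\eta\ge0$, draws $\pi$ with probability proportional to $(q_{\min}+\eta\kappa-q(\pi))_+$. When $\eta\kappa=0$, it is uniform on the minimizers of $q$.
- **The greedy law $\mathcal P_{\mathrm{gr}}$** repeatedly appends a player of largest marginal contribution, chosen uniformly among the maximizers.

**Theorem 4.2.** *On the space of all games, $\phi^{\mathcal P_\eta}$ and $\phi^{\mathcal P_{\mathrm{gr}}}$ satisfy equal treatment, consistency, monotonicity, efficiency and translation invariance. They commute with relabeling of the players. For $\eta>0$, $\phi^{\mathcal P_\eta}$ is also continuous in $U$.*

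**Theorem 4.3.** *Let $U\in\mathcal S_n$. Every ranking law $\mathcal P$ gives $D(\phi^{\mathcal P}(U);U)\le(n+1)/2$. If $D^*(U)\le d\le n$ and $q(\pi)\le d-1$ on the support of $\mathcal P(U)$, then*

$$D(\phi^{\mathcal P}(U);U)\le\Psi(n,d)+11\sqrt{nd}.$$

*In particular, this bound holds for $\mathcal P_\eta$ whenever $D^*(U)+\eta\le d\le n$.*

**Corollary 4.4.** *Let $\phi$ range over all methods satisfying equal treatment. Uniformly in $1\le d\le n$,*

$$\inf_\phi\ \sup_{U\in\mathcal S_n,\ D^*(U)\le d}D(\phi(U);U)=\Psi(n,d)+O(\sqrt{nd}).$$

*Moreover,*

$$\inf_\phi\ \sup_{U\in\mathcal S_n}\frac{D(\phi(U);U)}{D^*(U)}=\sqrt{\frac{n\ln n}{8}}+O(\sqrt n).$$

*The single method $\phi^{\mathcal P_0}$ attains both estimates.*

*Proof.* The first estimate combines Theorems 4.1 and 4.3. For the upper bound in the second, take $d=D^*(U)$ and use $\sqrt{d-1}/d\le1/2$. For the lower bound, take $d=2$ in Theorem 4.1. ∎

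To read this in terms of the AUC itself, divide by $n$ and let $n$ grow. If some ranking has normalized AUC $1-\delta$, the best guarantee available under equal treatment is

$$1-\sqrt{\tfrac12\,\delta\ln(1/\delta)}+O(\sqrt\delta).$$

Imposing the other four axioms, efficiency included, affects only the error term.

### 4.3 Analysis of the Upper Bound

The main difficulty is to control the players tied at level $\lambda$, who arrive in uniformly random order. The following inequality does this.

**Lemma 4.5 (Variance inequality).** *Let $W\colon2^T\to\mathbb R$ be monotone and submodular. Let $(b,Y)\in\mathbb R\times\mathbb R_{\ge0}^T$ be a finitely supported random pair such that $b+Y(S)\le W(S)$ always holds for all $S\subseteq T$. If $R_t$ contains each element of $T$ independently with probability $t$, then*

$$\int_0^1\mathbb E\,W(R_t)\,dt\ \ge\ \mathbb Eb+\sum_{i\in T}\operatorname{Var}\big(\sqrt{Y_i}\big).$$

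The inequality is asymptotically tight. For one class of $s$ duplicates, with $b=0$ and $Y$ a uniformly random coordinate vector, its two sides are $1-\frac1{s+1}$ and $1-\frac1s$.

It yields a bound for each individual game.

**Lemma 4.6.** *Let $U\in\mathcal S_n$, $\pi\sim\mathcal P(U)$, $Y=X^\pi-m$ and $x=\phi^{\mathcal P}(U)$. Then $D(x;U)\le(n+1)/2$, and*

$$D(x;U)\le1+\sum_i\min\{1,nm_i\}+\mathbb E\sum_i\min\{1,nY_i\}+\sum_i\min\big\{1,n(\mathbb E\sqrt{Y_i})^2\big\}.$$

*Proof.* Write $X=X^\pi$ and $\bar X=\mathbb EX$. Split the players into

$$A=\{i:\gamma_i>\lambda\},\qquad B=\{i:M_i<\lambda\},\qquad T=[n]\setminus(A\cup B).$$

The scores are $\gamma_i$ on $A$, $\lambda$ on $T$, and $M_i$ on $B$. They are nonnegative and sum to $1$. The ranking induced by $x$ lists $A$, then $T$ in uniformly random order, then $B$. Fix any tie-breaking inside $A$ and $B$. We charge each player the term $1-U(S)$, where $S$ is the set of its predecessors.

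*Players in $A$.* For $S\subseteq A$, (1) gives $U(S)\ge\bar X(S)\ge\gamma(S)=x(S)$. So the charge of $i\in A$ is at most $x([n]\setminus S)\le n\gamma_i$. It is also at most $1$.

*Players in $T$.* Apply Lemma 4.5 to $W(S)=U(A\cup S)-m(S)$, with $b=X(A)$ and $Y$ restricted to $T$. The function $W$ is submodular, and it is monotone by the definition of $m$. The condition $b+Y(S)\le W(S)$ follows from (1). Since $\operatorname{Var}(\sqrt{Y_i})=\bar X_i-\gamma_i$ and $m\ge0$, we get

$$\int_0^1\mathbb E[1-U(A\cup R_t)]\,dt\le\gamma(T)+\bar X(B)\le1 .$$

Let $T_k$ be a uniformly random $k$-subset of $T$. When $t$ is uniform on $[0,1]$, $|R_t|$ is uniform on $\{0,\dots,|T|\}$. The total expected charge of $T$ is therefore at most

$$\sum_{k=0}^{|T|}\mathbb E[1-U(A\cup T_k)]\le(|T|+1)\big(\gamma(T)+\bar X(B)\big)\le1+|T|\gamma(T)+|T|\bar X(B).$$

For $i\in T$ we have $|T|\gamma_i\le|T|\lambda\le1$, so $|T|\gamma_i\le\min\{1,n\gamma_i\}$.

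*Players in $B$.* Let $\rho_i$ be the position of $i\in B$. By (1), $1-U(S)\le\bar X([n]\setminus S)$, so the total charge of $B$ is at most $\sum_{i\in B}(\rho_i-|A|-|T|)\bar X_i$. Together with the term $|T|\bar X(B)$ above, this is at most $\sum_{i\in B}\rho_i\bar X_i$. The first $\rho_i$ players all have scores at least $x_i=M_i\ge X_i$, so $\rho_iX_i\le\min\{1,nX_i\}$.

Altogether,

$$D(x;U)\le1+\sum_{i\in A\cup T}\min\{1,n\gamma_i\}+\mathbb E\sum_{i\in B}\min\{1,nX_i\}.$$

Subadditivity of $u\mapsto\min\{1,u\}$ gives the displayed claim.

For the bound $(n+1)/2$, recall that $U(S)\ge x(S)$ when $S\subseteq A$. The same holds when $S\supseteq A\cup T$, because then $1-U(S)\le M([n]\setminus S)=x([n]\setminus S)$. In between, $\mathbb EU(A\cup T_k)$ is concave in $k$ by submodularity, while $x(A\cup T_k)$ is affine in $k$. Thus the inequality holds in expectation for every prefix, and $D(x;U)\le\sum_kkx_{(k)}\le(n+1)/2$. ∎

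It remains to bound the three sums.

**Lemma 4.7.** *For $d\in[1,n]$, let $\mathcal V_d=\{v\in\mathbb R^n_{\ge0}:v([n])\le1,\ Q(v)\le d-1\}$.*

1. *Every $v\in\mathcal V_d$ satisfies $\sum_i\min\{1,nv_i\}\le2\sqrt{nd}$.*
2. *Every random $v\in\mathcal V_d$ satisfies $\sum_i\min\{1,n(\mathbb E\sqrt{v_i})^2\}\le\Psi(n,d)+6\sqrt{nd}$.*

*Proof of Theorem 4.3.* The function $Q$ is coordinatewise nondecreasing. By the rearrangement inequality, every $\pi$ satisfies

$$\max\{Q(m),\,q(\pi)\}\le Q(X^\pi)\le D(\pi;U)-1. \tag{3}$$

Taking an optimal $\pi$ shows that $m\in\mathcal V_d$. By hypothesis, $Y\in\mathcal V_d$ as well. Lemmas 4.6 and 4.7 bound the deficit by $\Psi(n,d)+(1+2+2+6)\sqrt{nd}$.

For $\mathcal P_\eta$, we have $\kappa\le1$, and (3) gives $q_{\min}\le D^*(U)-1$. Hence $q\le D^*(U)-1+\eta$ on its support. ∎

### 4.4 Approximation

The law $\mathcal P_\eta$ is defined by a search over all rankings, and we do not claim an efficient algorithm for it. The greedy law is easy to sample. On $\mathcal S_n$ we have $m_i=1-U([n]\setminus\{i\})$ and $M_i=U(\{i\})$. Let $\hat x$ be the vector obtained from (2) by replacing the expectation with an average over $N$ independent greedy rankings.

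**Proposition 4.8.** *For $U\in\mathcal S_n$, the estimate $\hat x$ uses $O(Nn^2)$ utility evaluations and satisfies*

$$\mathbb E\big\|\hat x-\phi^{\mathcal P_{\mathrm{gr}}}(U)\big\|_1\le4/\sqrt N .$$

*If $4D^*(U)\le d\le n$, then $\phi^{\mathcal P_{\mathrm{gr}}}(U)$ and every realization of $\hat x$ have deficit at most $\Psi(n,d)+11\sqrt{nd}$.*

The number of samples needed for a given accuracy does not depend on $n$. As with sampled Shapley values, the estimate satisfies equal treatment only in the limit.

## 5 Conclusion

On monotone submodular games, dropping linearity improves the best approximation ratio for the deficit from $\Theta(n)$ to $(1+o(1))\sqrt{n\ln n/8}$. Equal treatment alone prevents further improvement, and efficiency can be kept at no first-order cost. The $p$-norm methods and the egalitarian least core do not realize this gain, which requires tying players who are not interchangeable.

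Our guarantees concern the worst case, depend on random tie-breaking, and are informative for large $n$. We have not evaluated the new methods empirically.

## References

- Y. Bai and W. Zhi. When does data value reduce to class balance? A coverage view of per-point data valuation. *TMLR*, 2026. arXiv:2610.34801.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- H. Chi, Q. Wu, Z. Zhou, J. Light, E. Dodwell, and Y. Ma. Unifying and optimizing data values for selection via sequential decision-making. *ICML*, 2026. arXiv:2502.04554.
- P. Dubey, A. Neyman, and R. J. Weber. Value theory without efficiency. *Mathematics of Operations Research*, 1981.
- U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- N. Hama, M. Mase, and A. B. Owen. Deletion and insertion tests in regression models. *JMLR*, 2023.
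- W. Li, Z. Liu, Y. Yu, and B. K. H. Low. Nonlinear axiomatic attribution for cooperative games. *UAI*, 2026a. arXiv:2607.09869.
- W. Li, Y. Yu, and B. K. H. Low. TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. *ICLR*, 2026b.
- J. Milnor. Reasonable outcomes for $n$-person games. RAND RM-916, 1952.
- V. Petsiuk, A. Das, and K. Saenko. RISE: Randomized input sampling for explanation of black-box models. *BMVC*, 2018.
- L. S. Shapley. A value for $n$-person games. *Annals of Mathematics Studies* 28, 1953.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.
- J. T. Wang, T. Yang, J. Zou, Y. Kwon, and R. Jia. Rethinking Data Shapley for data selection tasks: Misleads and merits. *ICML*, 2024.
- R. J. Weber. Probabilistic values for games. In *The Shapley Value*, Cambridge University Press, 1988.
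- T. Yan and A. D. Procaccia. If you like Shapley then you'll love the core. *AAAI*, 2021.

## Appendix A: Missing Proofs

Throughout, $\Lambda=1+\frac12\ln(n/d)$, so that $\Psi(n,d)=\sqrt{n(d-1)(\Lambda-1)}$. For real $1\le a\le c$, we use that the sum of $1/j$ over the integers in $[a,c]$ is at most $1+\ln(c/a)$.

### Proof of Proposition 3.1

Partition $[n]$ into classes $C_1,C_2$ of weights $2/3$ and $1/3$, each of size at least $n/2-1$. Then $D^*=4/3$. If the class scores $\alpha_1,\alpha_2$ differ, the later class first appears at position at least $n/2$, and the deficit is at least $n/6$. Except for $\phi^{\mathrm{ELC}}$, we give both classes size $s=n/2$.

**Semi-values.** Here $\alpha_j=w_j\int(1-t)^{s-1}d\mu(t)$, so the scores differ unless $\mu$ is the point mass at $1$. In that case, use $U(S)=[\![S\cap\{1,2\}\ne\emptyset]\!]$ instead. All scores vanish, so the deficit is $(n+1)/3$, while $D^*=1$.

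**$\phi^p$ with $p<\infty$.** Suppose $\alpha_1=\alpha_2$. Let $r(k,l)$ be the optimal residual $U(S)-b-x(S)$ of a set with $k$ members in $C_1$ and $l$ in $C_2$. Let $\psi(u)=\operatorname{sign}(u)|u|^{p-1}$. Sum the first-order conditions over $C_1$ and subtract those over $C_2$:

$$\sum_{k>l}\binom sk\binom sl(k-l)\big[\psi(r(k,l))-\psi(r(l,k))\big]=0 .$$

For $k>l$ we have $r(k,l)-r(l,k)=\frac13[\![l=0]\!]$. Since $\psi$ is strictly increasing, the left side is positive, a contradiction.

**$\phi^\infty$.** After optimizing $b$, the error is half the sum over $j$ of the oscillations of $k\mapsto w_j[\![k\ge1]\!]-\alpha_jk$ on $\{0,\dots,s\}$. Comparing $k=0,1,s$ shows that the $j$-th oscillation is at least

$$\max\{w_j-\alpha_j,\ (s-1)\alpha_j\}\ge w_j(1-1/s).$$

It equals $w_j(1-1/s)$ exactly when $\alpha_j=w_j/s$. Hence $\alpha_1\ne\alpha_2$.

**$\phi^{\mathrm{ELC}}$.** Take $|C_1|=n/2-1$. If $\alpha_1=\alpha_2$, efficiency makes both equal to $1/n$, and a pair meeting both classes has excess $U(S)-x(S)=1-2/n$. The efficient class scores $(1/|C_1|,0)$ have maximum excess $1-1/|C_1|<1-2/n$. So the constant vector is not in the least core. ∎

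### Proof of Proposition 3.2

Partition the players into $k^k$ classes of size $k$, and let $U(S)=1$ exactly when $S$ meets every class. The deficit of a ranking is the position at which the last class is reached, so $D^*=n/k$.

Suppose exactly $r$ classes receive the lowest score, and order their members by independent uniform times. Only these $rk$ players can come after that position. A given one does so only if each of the other $r-1$ classes has an earlier member. This has probability

$$\int_0^1(1-u^k)^{r-1}du=\mathbb E\,\xi^{1/k}\le r^{-1/k},$$

where $\xi$ is the minimum of $1$ and $r-1$ independent uniform variables, so that $\mathbb E\xi=1/r$. Hence $n-D(\phi(U);U)\le kr^{1-1/k}\le n/k$. ∎

### Proof of Theorem 4.1

If $(d-1)\Lambda\le9d$, the claimed bound is nonpositive and a game with one class suffices. So assume $(d-1)\Lambda>9d$, which implies $\Lambda>9$.

Put $K=\sqrt{n(d-1)/\Lambda}$. Since $\sqrt{n/d}=e^{\Lambda-1}$,

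$$3e^{\Lambda-1}/\Lambda\le K/d\le e^{\Lambda-1}.$$

Let $\mathcal J$ be the set of integers in $[d,K]$, and let $H=\sum_{j\in\mathcal J}1/j$. Then

$$\Lambda-1-\ln\Lambda\le\ln\frac K{2d}\le H\le1+\ln\frac Kd\le\Lambda .$$

**The game.** For $j\in\mathcal J$, create a class $C_j$ of size $s_j=\lfloor K/j\rfloor$ and weight $w_j=K^2/(nj^2)$. We have

$$\sum_{j\in\mathcal J}w_j\le\frac{2K^2}{nd}\le\frac2\Lambda,\qquad\sum_{j\in\mathcal J}s_j\le K\Lambda\le ne^{1-\Lambda}\sqrt\Lambda\le\frac{2n}\Lambda .$$

The remaining players and weight form a class $C_0$, with size $s_0\ge(1-2/\Lambda)n$ and weight $w_0\ge1-2/\Lambda$.

List one member of $C_0$, followed by one member of each $C_j$ in increasing order of $j$. This reaches $C_j$ by position $j+1$, so

$$D^*\le1+\sum_{j\in\mathcal J}jw_j=1+K^2H/n\le d .$$

**The deficit.** Let $x$ be constant on classes. If $C_j$ scores above $C_0$, it adds $s_j$ to $f_0$. Otherwise, each member of $C_0$ precedes all of $C_j$ with probability at least $1/(s_j+1)$, so $\mathbb Ef_j\ge s_0/(s_j+1)$. Therefore

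$$D(x;U)\ge\sum_{j\in\mathcal J}\min\Big\{w_0s_j,\ \frac{w_js_0}{s_j+1}\Big\}.$$

With $u=K/j$, both $\lfloor u\rfloor$ and $u^2/(\lfloor u\rfloor+1)$ are at least $u-1$. Since $|\mathcal J|\le K$, it follows that

$$D(x;U)\ge(1-2/\Lambda)K(H-1)\ge K(\Lambda-4-\ln\Lambda).$$

Finally, $K\Lambda\ge\Psi(n,d)$, and $K(4+\ln\Lambda)\le\sqrt{nd}\,(4+\ln\Lambda)/\sqrt\Lambda\le3\sqrt{nd}$ for $\Lambda>9$. ∎

### Proof of Theorem 4.2

**Efficiency, monotonicity and translation invariance.** Efficiency holds by construction. Monotonicity follows from $m_i\le\phi_i^{\mathcal P}\le M_i$. Both laws and formula (2) depend on $U$ only through its marginal contributions, which gives translation invariance.

**Equal treatment.** Both laws and (2) commute with relabeling. Swapping two interchangeable players leaves $U$ unchanged, so their scores agree.

**Consistency.** Add a player with constant marginal contribution $c$. For this player $m=M=\gamma=c$, so its score is $c$. The marginal contributions of the original players depend only on their relative order. We claim that the distribution of this order is unchanged.

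- Under $\mathcal P_\eta$, the vector $X^\pi-m$ gains a zero coordinate, which changes neither $q$ nor $\kappa$. Each original order has exactly $n+1$ extensions.
- Under $\mathcal P_{\mathrm{gr}}$, the next original player to be appended is uniform among the remaining original players of largest marginal contribution, whether or not the new player is appended first.

So the original players keep their values of $\gamma$ and $M$. The equation for $\lambda$ gains $c$ on both sides, and their scores are unchanged.

**Continuity.** Suppose the second formula in (2) produces $x$ from $(\gamma,M)$ with total $V$, and $x'$ from $(\gamma',M')$ with total $V'$. Let $z$ use $(\gamma',M')$ with the level of $x$. Then $\|z-x\|_1\le\|\gamma-\gamma'\|_1+\|M-M'\|_1$. Changing the level moves all coordinates in the same direction, so $\|x'-z\|_1=|V'-z([n])|$. Hence

$$\|x-x'\|_1\le2\|\gamma-\gamma'\|_1+2\|M-M'\|_1+|V-V'|. \tag{4}$$

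Let $\eta>0$. Where $\kappa>0$, the weights defining $\mathcal P_\eta$ are continuous and have a positive sum. So $\gamma$ is continuous there, and (4) applies. Where $\kappa=0$ we have $m=M$, and continuity follows from $m\le\phi^{\mathcal P_\eta}\le M$. ∎

### Proof of Lemma 4.5

By monotonicity, we may delete every $i$ for which $Y_i$ is identically zero. The first step adapts the Poisson-clock argument of Calinescu et al. (2007), with rates that vary over time.

**Step 1: fixed thresholds.** For $z\in\mathbb R^T_{\ge0}$, let $R$ contain each $i$ independently with probability $1-e^{-z_i}$, and take $R$ independent of $(b,Y)$. Put $G(z)=\mathbb EW(R)$. Then

$$\partial_iG(z)=\mathbb E[W(R\cup\{i\})-W(R)].$$

Fix thresholds $\tau_i>0$, and write $\ln_+u=\ln\max\{1,u\}$. For $s\in[0,1]$, define

$$I_s=\{i:sY_i>\tau_i\},\qquad z_i(s)=\mathbb E\ln_+(sY_i/\tau_i),\qquad g(s)=G(z(s)).$$

The functions $z_i$ are continuous and piecewise smooth, with $sz_i'(s)=\Pr[i\in I_s]$. By submodularity and then monotonicity, for all but finitely many $s$,

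$$(sg(s))'=\mathbb E\Big[W(R)+\sum_{i\in I_s}\big(W(R\cup\{i\})-W(R)\big)\Big]\ge\mathbb EW(R\cup I_s)\ge\mathbb EW(I_s)\ge\mathbb E[b+Y(I_s)].$$

Since $\int_0^1Y_i[\![sY_i>\tau_i]\!]\,ds=Y_i-\min\{Y_i,\tau_i\}$, integration gives

$$G(z(1))\ge\mathbb Eb+\sum_i\big(\mathbb EY_i-\mathbb E\min\{Y_i,\tau_i\}\big). \tag{5}$$

**Step 2: choosing the thresholds.** The map $\tau\mapsto\mathbb E\ln_+(Y_i/\tau)$ is a decreasing bijection from $(0,\max Y_i]$ onto $[0,\infty)$. Its derivative is $-\Pr[Y_i>\tau]/\tau$ outside a finite set. Let $\tau_i(t)$ be its inverse.

With thresholds $\tau_i(t)$, every $z_i(1)$ equals $t$. Since $1-e^{-t}\le t$, monotonicity gives $\mathbb EW(R_t)\ge G(z(1))$. By (5), it now suffices to prove

$$\int_0^\infty\mathbb E\min\{Y_i,\tau_i(t)\}\,dt\le\big(\mathbb E\sqrt{Y_i}\big)^2 .$$

Let $Y_i'$ be an independent copy of $Y_i$. Changing variables, the left side equals

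$$\int_0^\infty\mathbb E\min\{Y_i,\tau\}\,\Pr[Y_i>\tau]\,\frac{d\tau}\tau=\mathbb E\,\chi(Y_i,Y_i'),\qquad\text{where }\ \chi(a,c)=\int_0^c\min\{a,\tau\}\frac{d\tau}\tau .$$

For $0<a\le c$,

$$\tfrac12\big(\chi(a,c)+\chi(c,a)\big)=a\big(1+\ln\sqrt{c/a}\big)\le\sqrt{ac}.$$

Both values of $\chi$ vanish when $a=0$. Hence $\mathbb E\chi(Y_i,Y_i')\le\mathbb E\sqrt{Y_iY_i'}=(\mathbb E\sqrt{Y_i})^2$. ∎

### Proof of Lemma 4.7

Every $v\in\mathcal V_d$ has $\sum_kkv_{(k)}\le d$. So for every real $J>0$,

$$\sum_{k>J}v_{(k)}\le d/J. \tag{6}$$

**Part 1.** By (6), the sum is at most $J+nd/J$. Take $J=\sqrt{nd}$.

**Part 2.** Let $\ell=\sqrt\Lambda\ge1$ and $J=\ell\sqrt{nd}\ge d$. Apply the Cauchy–Schwarz inequality separately to $k\le d+1$ and to $d+1<k\le J$:

$$\sum_{k\le J}\sqrt{v_{(k)}}\le\sqrt{2d}+\sqrt{Q(v)\big(1+\ln(J/d)\big)}\le\sqrt{2d}+\sqrt{(d-1)(\ell^2+\ln\ell)}\le\ell\sqrt{d-1}+2\sqrt d .$$

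The last step uses $\sqrt{\ell^2+\ln\ell}\le\ell+\frac12$.

Write $\sqrt{nv_i}=h_i+r_i$, where $h$ keeps the entries of rank at most $J$ and $r$ keeps the rest. The last display and (6) give

$$\|h\|_1\le a:=\ell\sqrt{n(d-1)}+2\sqrt{nd},\qquad\|r\|_2^2\le c^2:=\sqrt{nd}/\ell .$$

By convexity, $\mathbb Eh$ and $\mathbb Er$ obey the same bounds.

Let $\sigma_i=\min\{1,\mathbb Eh_i+\mathbb Er_i\}$, so that the quantity to be bounded is $\Sigma=\sum_i\sigma_i^2$. Since $\sigma_i^2\le\mathbb Eh_i+\sigma_i\mathbb Er_i$, we have $\Sigma\le a+c\sqrt\Sigma$. This implies $\sqrt\Sigma\le\sqrt a+c$, and hence

$$\Sigma\le a+c\sqrt a+c^2 .$$

Because $\ell\le\sqrt{\Lambda-1}+1$, we have $a\le\Psi(n,d)+3\sqrt{nd}$. Because $a\le3\ell\sqrt{nd}$, we have $c\sqrt a\le\sqrt{3nd}$. Finally, $c^2\le\sqrt{nd}$. The claim follows from $3+\sqrt3+1<6$. ∎

### Proof of Proposition 4.8

Each greedy ranking takes $O(n^2)$ evaluations. Streeter and Golovin (2008), extending Feige et al. (2004), prove that every greedy ranking of $U\in\mathcal S_n$ satisfies $D(\pi;U)\le4D^*(U)$. By (3), Theorem 4.3 therefore applies to every distribution supported on greedy rankings, including the empirical one.

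Let $y=\mathbb E\sqrt{X^\pi-m}$, with coordinatewise square roots, and let $\hat y$ be the sample mean. Each sampled vector has Euclidean norm at most $1$, so $\mathbb E\|\hat y-y\|_2\le N^{-1/2}$. Moreover,

$$\|\hat\gamma-\gamma\|_1\le\|\hat y-y\|_2\,\|\hat y+y\|_2\le2\|\hat y-y\|_2 .$$

Inequality (4) completes the proof. ∎
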